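\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tg}{\tilde g}

\begin{document}

\title{Linear recurrences need logarithmic memory to solve\\ monotone inclusions with relative errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}\ The usual splitting algorithms for the sum of a maximally monotone operator, a monotone Lipschitz operator and a cocoercive operator store a fixed number of vectors. We determine how many vectors are needed when each evaluation may carry an arbitrary error of fixed relative size $\theta\in(0,1)$. We consider methods in an infinite-dimensional Hilbert space that keep $m$ vectors and update them by linear combinations. The coefficients may follow any schedule, and may depend continuously on the inner products of the computed values. For every such method there are an affine, strongly monotone and cocoercive operator, with condition number at most $\Lambda(\theta)^m$, and admissible errors for which the distance to the solution is never halved. Conversely, for every $\theta<1$, a forward-backward algorithm with $O(\log\kappa)$ vectors converges linearly on strongly monotone problems with condition number $\kappa$. For fixed $\theta$, the least possible memory in this class is therefore of order $\log\kappa$, and it is of order $\log(1/\varepsilon)$ for a residual $\varepsilon$ in the monotone case. As an application, we obtain the latter order for primal-dual methods with prescribed coefficients applied to linear equations.

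\section{Introduction}

Operator splitting is attractive for large problems in imaging and learning because an iteration needs only a few operator evaluations and a few stored vectors. This paper examines whether the second advantage survives when the evaluations are inexact. The setting is the following.

\textbf{Problem 1.} On a real Hilbert space $H$, we are given a maximally monotone operator $A:H\to 2^H$, a monotone $L$-Lipschitz operator $B:H\to H$ and a $\beta$-cocoercive operator $C:H\to H$. The task is to
\begin{equation}\label{problem}
\textrm{find } x\in H \textrm{ such that } 0\in Ax+Bx+Cx.
\end{equation}

For $B=0$, the problem is solved by the forward-backward algorithm \cite{LM}, which stores one vector. For $C=0$, one can use the algorithms of Tseng \cite{Tseng}, of Malitsky and Tam \cite{MT20}, or of Csetnek, Malitsky and Tam \cite{CMT}. The general case is treated in \cite{BD,MT20}. It is also solved by the outer reflected forward-backward algorithm of Yu, Zong and Tang \cite{YZT},
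\begin{equation}\label{orfb}
x_{k+1}=J_{\lambda A}(x_k-\lambda Bx_k-\lambda Cx_k)-\lambda(Bx_k-Bx_{k-1}).
\end{equation}
These authors expressed (\ref{orfb}) as a fixed point iteration on $H\times H$. They proposed to add inertial and relaxation terms to it, and they asked what happens when $J_{\lambda A}$, $B$ and $C$ are computed with errors.

The classical theory assumes that the errors, or the relative tolerances, are summable \cite{Rock,CP}. Bounded nonsummable errors are studied in \cite{LMT}. The hybrid method of Solodov and Svaiter \cite{SS} accepts a constant relative tolerance in the proximal subproblem; see \cite{MR} for recent work on such criteria. Its correction step, however, uses an exactly known element of the graph of the operator or of an enlargement of it. We are interested in the case where the operator values themselves are known only to a fixed relative accuracy. For a single operator $F$, this means that a query at $x$ returns a vector $\tg$ with
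\begin{equation}\label{relerr}
\|\tg-Fx\|\le\theta\|Fx\|,\qquad 0<\theta<1.
\end{equation}
If $F$ is the gradient of a smooth convex function, then $-\tg$ is a descent direction, and one stored vector suffices for every $\theta<1$; see \cite{KGT}. If $F$ is a rotation of the plane by a right angle, an arbitrarily small relative error can destroy monotonicity. One might hope to repair this by inertia, relaxation, anchoring, or a clever sequence of step sizes.

Our main result (Theorem \ref{thm-main}) shows that no fixed number of such terms is enough. Consider a method which stores $m$ vectors and forms linear combinations, with coefficients that are prescribed or depend continuously on the observed inner products. In an infinite-dimensional space, such a method can be kept away from the solution forever, on an affine problem with condition number at most $\Lambda(\theta)^m$. We also give an algorithm for Problem 1 that matches this bound (Theorem \ref{thm-upper}). For every fixed $\theta\in(0,1)$, the least number of stored vectors in this class is thus
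\[
\Theta(\log\kappa)\ \textrm{ for condition number }\kappa,\qquad
\Theta(\log(1/\varepsilon))\ \textrm{ for residual }\varepsilon\textrm{ in the monotone case}.
\]
Rules with discontinuous decisions, such as backtracking, are not covered by the lower bound.

Lower bounds on the memory of splitting methods began with Ryu \cite{Ryu} and were developed in \cite{MT23,MBG}. They concern stationary methods that evaluate each operator exactly and once per iteration, and they grow with the number of operators. The theorem of Faber and Manteuffel \cite{FM} limits short recurrences for optimal Krylov methods. The bounds of Marsden et al.\ \cite{MSSV} for convex minimization show that a shortage of memory costs additional queries. In our setting there is a single operator, the method need not be stationary, and no number of queries makes up for the missing memory. We know of no earlier bound of this kind.

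A fixed linear perturbation of $F$ cannot prove the result. With such a perturbation, a method with prescribed coefficients applies a polynomial in the perturbed operator, and any real polynomial can be applied with three vectors, one quadratic factor at a time. Our proof has three steps instead. First, a separation argument turns tolerance to errors into a resolvent bound for the triangular matrix of coefficients. This step follows the lossless S-procedure of robust control \cite{MeT}. Second, we show that a nilpotent matrix with this resolvent bound can have large norm only if one of its off-diagonal blocks has logarithmically large rank (Theorem \ref{thm-matrix}). This is the central new step. It combines a Phragm\'en--Lindel\"of argument of the type used for Volterra operators \cite{GK} with a rank reduction repeated over many scales. Third, a fixed point theorem extends the result to adaptive coefficients. Here runs are represented by Gram matrices, as in performance estimation \cite{DT}.

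Section 2 defines the class of methods and collects some tools. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 applies the results to splitting algorithms and to primal-dual methods. Section 6 lists open questions.

\section{Preliminaries}

For monotone operators we follow \cite{BC}. In particular, $J_{\lambda A}=(I+\lambda A)^{-1}$. An operator $F:H\to H$ is $\mu$-strongly monotone if $\langle x-y,Fx-Fy\rangle\ge\mu\|x-y\|^2$ for all $x,y$, and similarly in the set-valued case. It is $\beta$-cocoercive if $\langle x-y,Fx-Fy\rangle\ge\beta\|Fx-Fy\|^2$ for all $x,y$. The condition number is the Lipschitz constant divided by $\mu$. Matrices carry the Euclidean operator norm, and real matrices act on tuples of vectors by linear combinations.

\begin{definition}($m$-vector methods)\label{def-method}
An $m$-vector method starts from $s_0=0\in H^m$ and sets, for $k=0,1,\ldots$,
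\begin{equation}\label{method}
x_k=c_k^{\top}s_k,\qquad s_{k+1}=U_ks_k+b_k\tg_k,
\end{equation}
where $b_k,c_k\in\R^m$ and $U_k\in\R^{m\times m}$. The coefficients $U_k$, $b_k$ and $c_{k+1}$ are functions of the Gram matrix $(\langle\tg_i,\tg_j\rangle)_{i,j\le k}$ which are continuous on the set of positive definite matrices. These functions may depend in any way on $k$, on $\theta$ and on the constants of the problem class. The coefficients are called \emph{prescribed} if the functions are constant. A \emph{run} on $F$ is any sequence satisfying (\ref{method}) with $\|\tg_k-Fx_k\|\le\theta\|Fx_k\|$ for all $k$.
\end{definition}

\begin{remark}
The starting point is placed at the origin, and only vectors count as memory. The definition includes inertia, relaxation, anchoring, reflection and scheduled restarts, with arbitrary parameter sequences. It also includes step sizes formed from the ratios $\|x_k-x_{k-1}\|/\|\tg_k-\tg_{k-1}\|$ by continuous operations, and Anderson acceleration with a fixed window. For $A=C=0$, algorithm (\ref{orfb}) is a $2$-vector method.
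\end{remark}

\begin{definition}(Cut rank)
The cut rank of a strictly lower triangular matrix $K$ is the largest rank of the blocks $(K_{kj})_{k>i,\ j\le i}$, as $i$ varies. For a set $J$ of indices, $K_J$ denotes the principal submatrix on $J$. An interval is a set of consecutive indices.
\end{definition}

Every run of (\ref{method}) satisfies
\begin{equation}\label{W}
x_k=-\sum_{j<k}W_{kj}\tg_j,\qquad W_{kj}=-c_k^\top U_{k-1}\cdots U_{j+1}b_j.
\end{equation}
Each block $(W_{kj})_{k>i,\,j\le i}$ factors through $\R^m$, so $W$ has cut rank at most $m$. This link between rank and state dimension is classical \cite{DV}.

\begin{lemma}\label{lem-basic}
Let $K$ be a finite strictly lower triangular complex matrix, and let $z\in\C$.

\emph{(i)} The cut rank does not increase under passage to a principal submatrix, under diagonal similarity, or under the map $K\mapsto K(I+zK)^{-1}$.

\emph{(ii)} For every interval $J$, $((I+zK)^{-1})_J=(I+zK_J)^{-1}$.

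\emph{(iii)} If $0<\theta<1$, $\|zK(I+zK)^{-1}\|\le1/\theta$ and $\varphi\in[-\theta/2,\theta/2]$, then $\|(I+e^{\mathrm{i}\varphi}zK)^{-1}\|\le4/\theta$.
\end{lemma}

\begin{proof}
The first two claims of (i) are clear. At any cut, the lower left block of $K(I+zK)^{-1}$ is $(I+zK_{22})^{-1}K_{21}(I+zK_{11})^{-1}$, which gives the third. Part (ii) is block triangular inversion. For (iii), put $Q=zK(I+zK)^{-1}$. Then $(I+e^{\mathrm{i}\varphi}zK)^{-1}=(I+(e^{\mathrm{i}\varphi}-1)Q)^{-1}(I-Q)$, and the two factors have norms at most $2$ and $2/\theta$.
\end{proof}

\begin{lemma}[Wedderburn's rank reduction]\label{lem-wed}
If $X$ is a matrix and $\sigma=v^*Xu\ne0$, then $X-\sigma^{-1}Xuv^*X$ has smaller rank than $X$.
\end{lemma}

\begin{proof}
Its kernel contains $\ker X$ and the vector $u\notin\ker X$.
\end{proof}

\begin{lemma}[Fan \cite{Fan}, Glicksberg \cite{Gli}]\label{lem-fan}
Let $\mathcal G$ be a nonempty compact convex subset of a locally convex Hausdorff space. Every set-valued map from $\mathcal G$ to itself with closed graph and nonempty convex values has a fixed point.
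\end{lemma}

\section{Lower bound on the memory}

We begin with a statement about matrices. Fix $\gamma\in(0,1)$ and $M\ge1$. Let $\Sigma_\gamma$ be the closed unit disc with the two open sectors $|\arg(\pm z)|<\gamma\pi/2$ removed. Until Theorem \ref{thm-matrix}, $K$ is a finite strictly lower triangular complex matrix such that
\begin{equation}\label{resolvent}
\|(I+zK)^{-1}\|\le M\qquad\textrm{for all }z\in\Sigma_\gamma.
\end{equation}
By Lemma \ref{lem-basic}(ii), $K_J$ satisfies (\ref{resolvent}) for every interval $J$. Put
\begin{equation}\label{constants}
c_0=2M(30M)^3,\qquad \Gamma=(5016\,c_0^2)^{1/(1-\gamma)}.
\end{equation}
The first lemma says that norms grow sublinearly when intervals are joined.

\begin{lemma}\label{lem-growth}
Let $t\ge1$, and let $J$ be the union of $n$ consecutive intervals $J_i$ with $\|K_{J_i}\|\le t$. Then $\|K_J\|\le c_0n^\gamma t$.
\end{lemma}

\begin{proof}
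The function $R(z)=(I+zK_J)^{-1}$ is a matrix polynomial. Let $z_0=\mathrm{i}/(2t)\in\Sigma_\gamma$. For $|z|\le1/(2t)$, put
\[
Y=R(z_0)(I+zK_J)=I+(z/z_0-1)(I-R(z_0)).
\]
Then $\|Y\|\le5M$. Write $Y=Y_d+Y_o$, where $Y_d$ is the block diagonal part with respect to the intervals $J_i$. The blocks of $Y_d$ are $(I+z_0K_{J_i})^{-1}(I+zK_{J_i})$, so $\|Y_d^{-1}\|\le3$. Also $\|Y_o\|\le10M$ and $(Y_d^{-1}Y_o)^n=0$. Hence $\|Y^{-1}\|\le3\sum_{j=0}^{n-1}(30M)^j\le(30M)^n$, and
\begin{equation}\label{crude}
\|R(z)\|\le M(30M)^n\qquad\textrm{for }|z|\le1/(2t).
\end{equation}

The map $w=(\pm2tz)^{1/\gamma}$ sends the sector $\{|z|\le1/(2t),\ |\arg(\pm z)|\le\gamma\pi/2\}$ onto the half-disc $\{|w|\le1,\ \re w\ge0\}$. The harmonic function $\re(2w-w^2)$ is nonnegative on the diameter. At a point $w=e^{\mathrm{i}\varphi}$ of the arc it equals $1+2\cos\varphi(1-\cos\varphi)\ge1$. Since $\log\|R\|$ is subharmonic, (\ref{resolvent}), (\ref{crude}) and the maximum principle give
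\[
\log\|R(z)\|\le\log M+n\log(30M)\,\re(2w-w^2)
\]
in both sectors. On the circle $|z|=n^{-\gamma}/(2t)$ we have $|w|=1/n$. Together with (\ref{resolvent}), this gives $\|R(z)\|\le M(30M)^3$ on the whole circle. Cauchy's estimate for $R'(0)=-K_J$ completes the proof.
\end{proof}

For $t\ge1$, we define the \emph{$t$-partition} of an interval $J$ as follows. Remove the shortest initial interval $P$ with $\|K_P\|>t$, and repeat on the remainder as long as possible. The pieces removed are called \emph{full}. At most one further piece remains, and its submatrix has norm at most $t$. A single index has the zero submatrix. Hence every piece is the union of at most two intervals whose submatrices have norm at most $t$. If there are $n$ full pieces, Lemma \ref{lem-growth} gives
\begin{equation}\label{count}
\|K_J\|\le c_0(2n+1)^\gamma t.
\end{equation}

Call an interval $J$ \emph{$r$-reduced} if $K_J\ne0$ and $K_J=K'+Z$, where $K'$ is strictly lower triangular with cut rank at most $r$, and there are numbers $\omega_k\ge0$ with
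\begin{equation}\label{reduced}
|Z_{kj}|\le\sqrt{\omega_k\omega_j},\qquad \omega(J):=\sum_{k\in J}\omega_k\le\tfrac14\|K_J\|.
\end{equation}
The Frobenius norm of $Z$ is then at most $\|K_J\|/4$. In particular, no interval is $0$-reduced. The next lemma lowers $r$ by one and loses only a constant factor in the norm.

\begin{lemma}\label{lem-descent}
Let $J$ be $r$-reduced, with $r\ge1$ and $\nu:=\|K_J\|\ge\Gamma$. Then there is an $(r-1)$-reduced interval $J'\subset J$ with $\|K_{J'}\|>\nu/\Gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: a large block away from the diagonal.} Let $t=\nu/(24c_0)\ge1$. Number the pieces of the $t$-partition of $J$ by $0,1,2,\ldots$, and let $\iota(k)$ be the number of the piece containing $k$. Call a position $(k,j)$ \emph{far} if $\iota(k)-\iota(j)\ge2$. The remaining nonzero entries of $K_J$ lie in the diagonal and subdiagonal blocks. By Lemma \ref{lem-growth}, these blocks have norms at most $2c_0t$ and $4c_0t$. Together they form a matrix of norm at most $6c_0t=\nu/4$. The far part of $Z$ has norm at most $\nu/4$. So the far part of $K'$ has norm at least $\nu/2$.

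We split the far positions dyadically, as in the fast multipole method \cite{GR}. For $s\ge0$, let $G_{s,i}=\{k\in J:\lfloor\iota(k)/2^s\rfloor=i\}$. For a far position put $d_s=\lfloor\iota(k)/2^s\rfloor-\lfloor\iota(j)/2^s\rfloor$, and assign to the position the largest $s$ with $d_s\ge2$. Since $d_s\le2d_{s+1}+1$, we have $d_s\in\{2,3\}$ for this $s$. The groups of level $s$ containing $k$ and $j$ determine $d_{s'}$ for all $s'\ge s$. So the positions assigned to $s$ form a union of whole blocks $G_{s,i+2}\times G_{s,i}$ and $G_{s,i+3}\times G_{s,i}$.

Let $\sigma_s$ be the largest norm of such a block of $K'$, or zero if there is none. The blocks of level $s$ lie on two block diagonals, so $2\sum_s\sigma_s\ge\nu/2$. Hence $\sigma_s\ge2^{-s}\nu/8$ for some $s$. We obtain a group $G=G_{s,i+1}$, a unit vector $u$ supported to the left of $G$, and a unit vector $v$ supported to the right of $G$, with
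\[
\sigma:=v^*K'u\ge2^{-s}\nu/8.
\]
As $G$ is followed by further indices, it consists of $2^s$ full pieces.

\emph{Step 2: lowering the cut rank.} Let $a_k=(K'u)_k$ and $b_j=(v^*K')_j$. The vectors $a$ and $b$ have norm at most $\|K'\|\le5\nu/4$. Define a strictly lower triangular matrix on $G$ by
\[
K''_{kj}=K'_{kj}-a_kb_j/\sigma\qquad(j<k).
\]
Consider a cut inside $G$, and let $X$ be the corresponding block of $K'$ on $J$. Its columns include the support of $u$, and its rows include the support of $v$. The block of $K''$ at this cut is therefore a submatrix of $X-\sigma^{-1}Xuv^*X$. By Lemma \ref{lem-wed}, $K''$ has cut rank at most $r-1$.

Put $\omega'_k=\omega_k+(|a_k|^2+|b_k|^2)/\sigma$. By the Cauchy--Schwarz inequality, $|(K_G-K'')_{kj}|\le\sqrt{\omega'_k\omega'_j}$. Moreover,
\[
\omega'(G)\le\frac\nu4+\frac{25\nu^2}{8\sigma}\le26\cdot2^s\nu.
\]
Hence one of the pieces $P$ of $G$ satisfies $\omega'(P)\le26\nu$, and $\|K_P\|>\nu/(24c_0)$ because $P$ is full.

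\emph{Step 3: restoring the bound on the remainder.} Let $n$ be the number of full pieces in the $(\nu/\Gamma)$-partition of $P$. By (\ref{count}), (\ref{constants}) and $5016=24\cdot209$,
\[
2n+1>\Big(\frac{\Gamma}{24c_0^2}\Big)^{1/\gamma}\ge209\,\Gamma.
\]
Thus $n\ge104\,\Gamma$, and one of these pieces $J'$ satisfies
\[
\omega'(J')\le\frac{26\nu}{104\,\Gamma}=\frac{\nu}{4\Gamma}<\tfrac14\|K_{J'}\|.
\]
This interval has the required properties.
\end{proof}

\begin{theorem}\label{thm-matrix}
If a finite strictly lower triangular matrix $K$ satisfies \emph{(\ref{resolvent})} and has cut rank at most $m$, then $\|K\|<\Gamma^m$.
\end{theorem}

\begin{proof}
Suppose that $\|K\|\ge\Gamma^m$. The whole index set is $m$-reduced, with $Z=0$. Applying Lemma \ref{lem-descent} $m$ times gives a $0$-reduced interval, which is impossible.
\end{proof}

The bound does not depend on the size of $K$. This is why the number of iterations will play no role. From now on we fix $\theta\in(0,1)$, take $\gamma=1-\theta/(2\pi)$ and $M=4/\theta$ in (\ref{constants}), and put
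\begin{equation}\label{Lambda}
\rho=\sin(\theta/4),\qquad\Lambda=\Lambda(\theta)=\frac{6\Gamma}{\theta\rho}.
\end{equation}
Then $\Sigma_\gamma$ consists of the points of the unit disc within angle $\theta/4$ of the imaginary axis, and $\log\Lambda=O(\theta^{-1}\log(2/\theta))$. The next lemma connects errors with resolvent bounds.

\begin{lemma}\label{lem-alt}
Let $W$ be a real strictly lower triangular $N\times N$ matrix, let $\chi\in\{0,1\}^N$ and $\nu>0$, and let $\Omega\subset\C$ be infinite. For a triple $(z,\xi,e)\in\Omega\times\C\times\C^N$, let $g\in\C^N$ be the solution of
\begin{equation}\label{scalar}
g=-z\big(W(g+e)+\xi\chi\big).
\end{equation}
At least one of the following statements holds.

\emph{(a)} There are finitely many triples $(z^l,\xi^l,e^l)$, with solutions $g^l$, such that
\[
\theta^2\sum_l|g^l_k|^2>\sum_l|e^l_k|^2+\nu^2\chi_k\sum_l|\xi^l|^2\qquad\textrm{for every }k.
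\]

\emph{(b)} There are a nonempty set $P$ of indices, with $W_{kj}=0$ for $k\in P$ and $j\notin P$, and a positive diagonal matrix $D$, such that $K=DW_PD^{-1}$ and $p=D\chi_P$ satisfy
\[
\|zK(I+zK)^{-1}\|\le1/\theta,\qquad\theta\|z(I+zK)^{-1}p\|\le\nu\|p\|\qquad\textrm{for all }z\in\Omega.
\]
\end{lemma}

\begin{proof}
The finite sums of the vectors $(\theta^2|g_k|^2-|e_k|^2-\nu^2\chi_k|\xi|^2)_k$ form a convex cone in $\R^N$. If (a) fails, this cone misses the open positive orthant. By separation, there is a nonzero vector $\tau\ge0$ such that, for every triple,
\begin{equation}\label{weights}
\theta^2\sum_k\tau_k|g_k|^2\le\sum_k\tau_k|e_k|^2+\nu^2|\xi|^2\sum_k\tau_k\chi_k.
\end{equation}
Let $P$ be the support of $\tau$. Take $j\notin P$ and $\xi=0$, and let $e$ be the $j$th unit vector. By (\ref{weights}), $(zW(I+zW)^{-1})_{kj}=0$ for $k\in P$ and $z\in\Omega$. This polynomial in $z$ vanishes identically, so its linear coefficient $W_{kj}$ is zero.

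Let $D=\operatorname{diag}(\sqrt{\tau_k})_{k\in P}$. The rows of (\ref{scalar}) in $P$ now give $Dg_P=-z(I+zK)^{-1}(KDe_P+\xi p)$. The cases $\xi=0$ and $e=0$ of (\ref{weights}) are the two inequalities of (b).
\end{proof}

\begin{lemma}\label{lem-bad}
Let $m\ge1$ and $0<\mu\le\Lambda^{-m}$. Let $W=(W_{kj})_{k,j\ge0}$ be a real strictly lower triangular matrix with cut rank at most $m$. There are vectors $x^*,g_k,\tg_k\in\ell^2$, $k\ge0$, with the following properties. With $x_k=-\sum_{j<k}W_{kj}\tg_j$, for every $k$ and every finitely supported real sequence $(a_k)$,
\begin{gather}
\|x^*\|^2=2,\qquad\Big\|x^*-\sum_ka_k\tg_k\Big\|^2\ge1,\qquad\|\tg_k-g_k\|^2\le\theta^2\|g_k\|^2,\label{bad1}\\
\Big\|\sum_ka_k\big(2g_k-(1+\mu)(x_k-x^*)\big)\Big\|^2\le(1-\mu)^2\Big\|\sum_ka_k(x_k-x^*)\Big\|^2,\label{bad2}\\
\Big\|\sum_ka_k(\tg_k-\mu x_k)\Big\|^2\ge\mu^2\sum_ka_k^2.\label{bad3}
\end{gather}
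\end{lemma}

\begin{proof}
First we restrict all indices to $k<N$. Let $\mathbb D=\{\zeta:|\zeta-\frac12|\le\frac12\}$. Apply Lemma \ref{lem-alt} with $\Omega=\mu+(1-\mu)\mathbb D$, $\chi=(1,\ldots,1)$ and $\nu=\sqrt2\mu$.

Suppose that (b) holds, and let $K_1=(1-\mu)K(I+\mu K)^{-1}$. By Lemma \ref{lem-basic}(i), its cut rank is at most $m$. For $\zeta\in\mathbb D$ and $z=\mu+(1-\mu)\zeta$, we have $I+zK=(I+\mu K)(I+\zeta K_1)$. Since $|z-\mu|\le|z|$,
\[
\|\zeta K_1(I+\zeta K_1)^{-1}\|=\|(z-\mu)K(I+zK)^{-1}\|\le1/\theta.
\]
A rotation by $\theta/2$ towards the positive axis moves every point of $\rho\Sigma_\gamma$ into $\mathbb D$, because the image has modulus at most $\sin(\theta/4)$ and argument at most $\pi/2-\theta/4$ in absolute value. By Lemma \ref{lem-basic}(iii), $\rho K_1$ satisfies (\ref{resolvent}). Theorem \ref{thm-matrix} gives $\|K_1\|\le\Gamma^m/\rho\le\theta/(6\mu)$.

Now $(I+\mu K)^{-1}=I-\frac{\mu}{1-\mu}K_1$, and the last term has norm at most $1/5$. Hence $\|I+\mu K\|\le2$, and
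\[
\|I+K\|\le2(1+\|K_1\|)\le4\Gamma^m/\rho\le2\theta/(3\mu).
\]
The second inequality of (b) at $z=1$ gives $\theta\le\sqrt2\mu\|I+K\|\le2\sqrt2\,\theta/3$, a contradiction.

So (a) holds, say with $n$ triples. The inequality for $k=0$ shows that $\xi=(\xi^l)_l\ne0$, and we scale so that $\|\xi\|=1$. On the real Hilbert space $\C^n\times\R\times\R^N$, put
\[
S=\operatorname{diag}(z^l)\oplus\mu\oplus\mu I,\qquad x^*=(\xi,1,0),\qquad e_k=\big((e_k^l)_l,\ \mu,\ \mu f_k\big),
\]
where the $f_k$ are the unit vectors of $\R^N$. Define recursively $x_k$, $g_k=S(x_k-x^*)$ and $\tg_k=g_k+e_k$. The first component of $g_k$ is $(g_k^l)_l$, so (a) gives $\|e_k\|\le\theta\|g_k\|$. By induction, the second component of every $\tg_k$ is zero. This proves (\ref{bad1}). The bound $\|2S-(1+\mu)I\|\le1-\mu$ gives (\ref{bad2}). The third component of $\tg_k-\mu x_k$ is $\mu f_k$, which gives (\ref{bad3}).

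It remains to let $N\to\infty$. Conditions (\ref{bad1}) and (\ref{bad2}) imply $\|g_k\|\le\|x_k-x^*\|$ and
\begin{equation}\label{apriori}
\max\{\|g_k\|,\|\tg_k\|\}\le3+2\sum_{j<k}|W_{kj}|\,\|\tg_j\|.
\end{equation}
So each entry of the Gram matrix of the family is bounded independently of $N$. Along a subsequence, all entries converge. The limit is positive semidefinite, hence it is the Gram matrix of a family in $\ell^2$. Each condition in (\ref{bad1})--(\ref{bad3}) involves finitely many entries and passes to the limit.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm-main}
Let $H$ be infinite-dimensional, and let $\theta\in(0,1)$, $m\ge1$ and $0<\mu\le\Lambda(\theta)^{-m}$. For every $m$-vector method there are an affine, $\mu$-strongly monotone and $1$-cocoercive operator $F:H\to H$, with zero $x^*\ne0$, and a run on $F$ such that
\begin{equation}\label{failure}
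\|x-x^*\|\ge\frac{\|x^*\|}{\sqrt2}\qquad\textrm{and}\qquad\|Fx\|\ge\frac{\mu\|x^*\|}{\sqrt2}
\end{equation}
for every $x$ in the closed linear span of $\tg_0,\tg_1,\ldots$. In particular, \emph{(\ref{failure})} holds for all iterates, for their averages and for their weak cluster points.
\end{theorem}

\begin{proof}
Let $\mathsf G$ be the Gram matrix of a family $(x^*,g_k,\tg_k)_{k\ge0}$, and let $\mathsf G_k$ be its submatrix for $\tg_0,\ldots,\tg_k$. If all $\mathsf G_k$ are positive definite, the rules of the method and (\ref{W}) define a matrix $W(\mathsf G)$ with cut rank at most $m$. Its section on $\{0,\ldots,k\}$ is a continuous function of $\mathsf G_{k-1}$.

We define numbers $w_k$, $R_k$ and $\eta_k$ inductively. Put $w_0=0$ and
\[
R_k=3+2w_k\sum_{j<k}R_j,\qquad\eta_k=\mu^2/(1+w_k)^2.
\]
For $k\ge1$, let $w_k$ be the largest norm of the section of $W$ on $\{0,\ldots,k\}$, over all $\mathsf G_{k-1}$ with $\|\tg_j\|\le R_j$ and $\mathsf G_j\succeq\eta_jI$ for $j<k$. This is a compact set of positive definite matrices which contains the identity, so $w_k$ is well defined and finite.

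Let $\mathcal G$ be the set of Gram matrices $\mathsf G$ with $\|x^*\|^2=2$ and with
\[
\|g_k\|\le R_k,\qquad\|\tg_k\|\le R_k,\qquad\mathsf G_k\succeq\eta_kI\qquad(k\ge0).
\]
It is nonempty, convex, and compact for entrywise convergence. For $\mathsf G\in\mathcal G$, let $\Phi(\mathsf G)$ be the set of Gram matrices of the families that satisfy (\ref{bad1})--(\ref{bad3}) with $W=W(\mathsf G)$. It is nonempty by Lemma \ref{lem-bad}. For fixed $W$, the conditions are linear in the Gram matrix, so $\Phi(\mathsf G)$ is convex.

Let $\mathsf G'\in\Phi(\mathsf G)$. By (\ref{apriori}) and induction, its vectors obey the bounds $R_k$. On $\{0,\ldots,k\}$, condition (\ref{bad3}) reads $(I+\mu W)\mathsf G'_k(I+\mu W)^\top\succeq\mu^2I$, which gives $\mathsf G'_k\succeq\eta_kI$. Hence $\Phi(\mathsf G)\subset\mathcal G$. The graph of $\Phi$ is closed, because the entries of $W(\mathsf G)$ are continuous on $\mathcal G$. By Lemma \ref{lem-fan}, there is $\mathsf G\in\Phi(\mathsf G)$. Choose a family in $H$ with this Gram matrix.

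By (\ref{bad2}), the assignment $x_k-x^*\mapsto2g_k-(1+\mu)(x_k-x^*)$ defines a linear map $V$ of norm at most $1-\mu$ on the span of the vectors $x_k-x^*$. Extend it by continuity, and by zero on the orthogonal complement. Put
\[
S=\tfrac12\big((1+\mu)I+V\big),\qquad Fx=S(x-x^*).
\]
Then $F$ is $\mu$-strongly monotone. It is $1$-cocoercive because $\|2S-I\|\le1$. We have $Fx_k=g_k$, and the points $x_k$ are exactly those that the method computes from the answers $\tg_k$. By (\ref{bad1}), this is a run and the first inequality of (\ref{failure}) holds. The second follows from strong monotonicity.
\end{proof}

\section{A matching algorithm and its convergence analysis}

We return to Problem 1. Let $F=B+C$, and let $\ell>0$ be a Lipschitz constant of $F$, for instance $\ell=L+1/\beta$. Fix $\theta\in(0,1)$ and an integer $d\ge1$, and put
\begin{equation}\label{params}
\alpha=\frac{1-\theta}{48},\qquad q_i=q_{d+i}=1-2^{1-i},\qquad r_i=r_{d+i}=1-2^{1-i-\alpha}\qquad(1\le i\le d).
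\end{equation}
Given $x_0\in H$ and $s_{1,1}=\cdots=s_{2d,1}=0$, set for $k\ge1$
\begin{equation}\label{algorithm}
\left\{
\begin{aligned}
z_k&=x_0+\textstyle\sum_{i=1}^{2d}s_{i,k},\\
x_k&=p_k+e_k,\quad\textrm{where }p_k=J_{\lambda A}(z_k-\lambda Bx_{k-1}-\lambda Cx_{k-1}),\\
s_{i,k+1}&=r_is_{i,k}+(r_i-q_i)\big(x_k-z_k+\textstyle\sum_{j<i}s_{j,k}\big),\qquad1\le i\le2d.
\end{aligned}\right.
\end{equation}
The algorithm stores $2d+2$ vectors. It knows $x_k$ but not the exact point $p_k$. We assume that, for some $\delta\ge0$,
\begin{equation}\label{criterion}
\|e_k\|\le\theta\|z_k-p_k\|+\lambda\delta.
\end{equation}
Since $J_{\lambda A}$ is nonexpansive, errors $e^B$, $e^C$ and $e^J$ in the three evaluations give $\|e_k\|\le\lambda\|e^B+e^C\|+\|e^J\|$. For $A=0$ and $\delta=0$, condition (\ref{criterion}) is exactly (\ref{relerr}).

The analysis rests on the rational function
\[
E(\zeta)=\prod_{i=1}^d\frac{1-r_i\zeta}{1-q_i\zeta},
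\]
which has no zeros or poles in the closed unit disc. It is a discrete version of Oustaloup's approximation of a derivative of order $\alpha$ \cite{Ous}.

\begin{lemma}\label{lem-filter}
\emph{(i)} $E(\zeta)=1-\sum_{j\ge1}\pi_j\zeta^j$, where $\pi_j\ge0$, $\pi_{j+1}\le q_d\pi_j$ and $\sum_j\pi_j=1-2^{-\alpha d}$.

\emph{(ii)} On the unit circle,
\[
|E|\le1.1,\qquad|E-\overline E|\le12\alpha|E|,\qquad|1-E^2|\le1,\qquad|1-\zeta|\le3|E|^2.
\]
\end{lemma}

\begin{proof}
(i) Partial fractions give $E(\zeta)=1-\sum_{i=1}^da_i\zeta/(1-q_i\zeta)$, where $a_i=(r_i-q_i)\prod_{l\le d,\,l\ne i}\frac{q_i-r_l}{q_i-q_l}$. These numbers are positive because $q_1<r_1<q_2<\cdots<r_d$. Thus $\pi_j=\sum_ia_iq_i^{j-1}$. Finally, $E(1)=2^{-\alpha d}$.

(ii) By continuity we may assume that $b=|1-\zeta|/2>0$. Write $\sigma_i=2^{1-i-\tau}$ and $t_i=1-\sigma_i$, where $0\le\tau\le\alpha$. Then
\[
\log E(\zeta)=\sum_{i=1}^d\int_{q_i}^{r_i}\frac{dt}{t-\overline\zeta}
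=\ln2\int_0^\alpha\sum_{i=1}^d\frac{\sigma_i}{t_i-\overline\zeta}\,d\tau.
\]
We have $|t_i-\overline\zeta|\ge\max\{\sigma_i,b\}$, $|\operatorname{Im}\zeta|\le2b$ and $t_i-\re\zeta\le2b^2$. So the imaginary part of the last sum has modulus at most $2\sum_i\min\{\sigma_i/b,b/\sigma_i\}\le8$. Its real part is at most $2\sum_i\sigma_i\le4$, and at least $-\sum_i\min\{1,\sigma_i/b\}\ge-\log_2(1/b)-3$. Hence
\[
|\arg E|\le6\alpha,\qquad(b/8)^\alpha\le|E|\le16^\alpha.
\]
As $\alpha\le1/48$, the first two claims follow. The third follows from $|E|^2\le2\cos(2\arg E)$. The fourth follows from $2b(8/b)^{2\alpha}\le2\cdot8^{1/24}<3$.
\end{proof}

Fix $n\ge1$. We extend sequences indexed by $\{1,\ldots,n\}$ by zero and measure them in $\ell^2(\mathbb Z;H)$. Let $E_n$ be the $n\times n$ lower triangular Toeplitz matrix with symbol $E$. For functions analytic near the closed unit disc, the passage to such matrices is multiplicative, and the norm of the matrix is at most the maximum modulus on the circle.

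The next lemma uses a multiplier of Zames--Falb type \cite{ZF}. The comparison of $E$ with its adjoint is modeled on Kato's inequality for fractional powers \cite{Kato}.

\begin{lemma}\label{lem-mult}
Let $X,g\in H^n$ satisfy $\langle X_k,g_k\rangle\ge0$ and $\langle X_j-X_k,g_j-g_k\rangle\ge0$ for all $j,k$. Then
\[
(1-12\alpha)\|g\|\le\|g+E_n^2X\|.
\]
\end{lemma}

\begin{proof}
Let $Q=E_n^\top E_n$. For $j<k$, Lemma \ref{lem-filter}(i) gives
\[
Q_{jk}=-\pi_{k-j}+\sum_{i=1}^{n-k}\pi_i\pi_{i+k-j}\le0.
\]
With $\mathbf 1=(1,\ldots,1)^\top$, the vector $E_n\mathbf 1$ is positive and nonincreasing, so $Q\mathbf 1\ge0$. Therefore
\[
\langle QX,g\rangle=\sum_k(Q\mathbf 1)_k\langle X_k,g_k\rangle-\sum_{j<k}Q_{jk}\langle X_j-X_k,g_j-g_k\rangle\ge0.
\]
Let $\mathcal E$ be the convolution on $\ell^2(\mathbb Z;H)$ with symbol $E$. Put $v=E_nX$ and $u=\mathcal E^*v$. The sequence $u$ vanishes for $k>n$ and equals $QX$ on $\{1,\ldots,n\}$. Thus $\langle u,g\rangle\ge0$, and both $\|u\|$ and $\|g\|$ are at most $\|g+u\|$.

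The sequence $E_n^2X-u$ is the restriction of $(\mathcal E-\mathcal E^*)v$ to $k\le n$. By Parseval's identity and Lemma \ref{lem-filter}(ii), its norm is at most $12\alpha\|u\|$. Hence $\|g+u\|\le\|g+E_n^2X\|+12\alpha\|g+u\|$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm-upper}
In Problem 1, let $x^*$ be a solution and $R=\|x_0-x^*\|$. Let $0<\lambda\le(1-\theta)/(56\ell)$, and let the sequences satisfy \emph{(\ref{params})--(\ref{criterion})}.

\emph{(i)} Put $\eta=(9\cdot4^{-\alpha d}R/\lambda+4\delta)/(1-\theta)$. For every $n\ge4^d$,
\[
\frac1n\sum_{k=1}^n\operatorname{dist}\big(0,(A+B+C)p_k\big)^2\le\eta^2,\qquad\frac1n\sum_{k=1}^n\|x_k-p_k\|^2\le\lambda^2\eta^2.
\]

\emph{(ii)} Suppose that $\delta=0$, that $A+B+C$ is $\mu$-strongly monotone, and that
\begin{equation}\label{choice}
4^{\alpha d}\ge\frac{18}{1-\theta}\Big(1+\frac1{\lambda\mu}\Big).
\end{equation}
Restart the algorithm after every $n=4^d$ iterations from the mean of $x_1,\ldots,x_n$. The restarted algorithm stores $2d+3$ vectors, each cycle at least halves the distance to $x^*$, and the iterates converge linearly to $x^*$.
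\end{theorem}

\begin{proof}
(i) Let $w^i_k=x_k-z_k+\sum_{j\le i}s_{j,k}$ for $0\le i\le2d$. By the last line of (\ref{algorithm}), the generating function of $w^i$ equals that of $w^{i-1}$ times $(1-q_i\zeta)/(1-r_i\zeta)$. Also $w^{2d}_k=x_k-x_0$. With $h_k=z_k-p_k$, this gives on $\{1,\ldots,n\}$
\begin{equation}\label{filtered}
E_n^2(x-\mathbf 1x_0)=x-z=e-h.
\end{equation}
Put $\Delta=\lambda\delta\sqrt n$, so that $\|e\|\le\theta\|h\|+\Delta$. By the definition of the resolvent,
\[
g_k:=h_k+\lambda Fp_k-\lambda Fx_{k-1}\in\lambda(A+B+C)p_k.
\]
By (\ref{filtered}) and the bound $|1-\zeta|\le3|E|^2$, the sequence $(x_k-x_{k-1})_{1\le k\le n}$ has norm at most $3\|e-h\|$. So $(p_k-x_{k-1})_{1\le k\le n}$ has norm at most $7\|h\|+4\Delta$. With $\epsilon=(1-\theta)/8$, the choice of $\lambda$ gives
\begin{equation}\label{lag}
\|g-h\|\le\epsilon(\|h\|+\Delta).
\end{equation}

Let $X_k=p_k-x^*$ and $f=E_n^2\mathbf 1(x_0-x^*)$. By (\ref{filtered}), $E_n^2X+h=(I-E_n^2)e+f$, and this has norm at most $\|e\|+\|f\|$. Monotonicity allows us to apply Lemma \ref{lem-mult}, in which $12\alpha=2\epsilon$. We obtain
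\[
(1-2\epsilon)\|g\|\le\|g-h\|+\theta\|h\|+\Delta+\|f\|.
\]
Using (\ref{lag}) on both sides gives $(1-\theta-4\epsilon)\|h\|\le\|f\|+(1+2\epsilon)\Delta$. Here $1-\theta-4\epsilon=(1-\theta)/2$. Consequently,
\begin{equation}\label{gain}
\max\{\|g\|,\|e\|\}\le\frac98(\|h\|+\Delta)\le\frac{3\|f\|+4\Delta}{1-\theta}.
\end{equation}

The entries of $E_n^2\mathbf 1$ are the first $n$ Taylor coefficients of
\[
\frac{E(\zeta)^2}{1-\zeta}=\frac{4^{-\alpha d}}{1-\zeta}+\big(E(\zeta)+E(1)\big)\frac{E(\zeta)-E(1)}{1-\zeta}.
\]
The coefficient of $\zeta^k$ in the last fraction is $\sum_{j>k}\pi_j\in[0,q_d^k]$. These coefficients have $\ell^2$ norm at most $2^{(d-1)/2}$. Since $|E+E(1)|\le2.1$ and $n\ge4^d$,
\[
\|f\|\le\big(4^{-\alpha d}\sqrt n+2\cdot2^{d/2}\big)R\le3\cdot4^{-\alpha d}\sqrt n\,R.
\]
Inserting this in (\ref{gain}) proves (i).

(ii) Strong monotonicity gives $\|p_k-x^*\|\le\|g_k\|/(\lambda\mu)$. By the estimates just proved and (\ref{choice}),
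\[
\Big(\frac1n\sum_{k=1}^n\|x_k-x^*\|^2\Big)^{1/2}\le\Big(\frac1\mu+\lambda\Big)\eta\le\frac R2.
\]
So the mean is within $R/2$ of $x^*$, and every iterate of the cycle is within $\sqrt nR/2$. The running sum takes one more vector.
\end{proof}

For the least admissible $d$, the length of a cycle is polynomial in $1+1/(\lambda\mu)$, with a degree depending on $\theta$. We have not tried to optimize this degree. The two theorems together determine the order of the memory.

\begin{corollary}\label{cor-order}
Let $H$ be infinite-dimensional, $\theta\in(0,1)$ and $\kappa\ge2$. Let $m_1$ be the least $m$ for which some $m$-vector method converges to the zero of $F$ in every run on every $1$-Lipschitz, $(1/\kappa)$-strongly monotone operator $F$. Let $m_2$ be the least $m$ for which some $m$-vector method satisfies $\inf_k\|Fx_k\|\le\|x^*\|/\kappa$ in every run on every monotone $1$-Lipschitz operator $F$ with a zero $x^*$. Then
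\[
\frac{\log(\kappa/\sqrt2)}{\log\Lambda(\theta)}\le m_i\le\frac{48}{1-\theta}\log_2\frac{1026\,\kappa}{(1-\theta)^2}+5\qquad(i=1,2).
\]
The same bounds hold if $F$ is also required to be affine and $1$-cocoercive.
\end{corollary}

\begin{proof}
If $\Lambda^m<\kappa/\sqrt2$, then Theorem \ref{thm-main} with $\mu=\Lambda^{-m}$ violates both requirements. For the upper bound, take $A=C=0$, $B=F$, $x_0=0$ and $\lambda=(1-\theta)/56$. Let $d$ be the least integer with $4^{\alpha d}\ge1026\kappa/(1-\theta)^2$. With or without restarts, (\ref{algorithm}) is a $(2d+3)$-vector method with prescribed coefficients. Theorem \ref{thm-upper}(ii) gives the bound on $m_1$. By Theorem \ref{thm-upper}(i), some iterate has $\|Fx_k\|\le(1+\lambda)\eta\le\|x^*\|/\kappa$, which gives the bound on $m_2$.
\end{proof}

\begin{remark}
Table \ref{tab} compares exact and inexact evaluations. Neither errors nor lack of symmetry alone force the memory to grow. Once both are present, cocoercivity does not lower its order.
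\end{remark}

\begin{table}[htbp]
\footnotesize
\centering
\caption{Number of stored vectors needed by $m$-vector methods in an infinite-dimensional space.}\label{tab}
\begin{tabular}{l|c|c}
\hline
Operator and goal & Exact values & Fixed $\theta\in(0,1)$\\
\hline\hline
Gradient of a smooth strongly convex function, convergence & $1$ & $1$\\
Strongly monotone and cocoercive, convergence & $1$ & $\Theta(\log\kappa)$\\
Strongly monotone and Lipschitz, convergence & $1$ & $\Theta(\log\kappa)$\\
Monotone and Lipschitz, residual $\varepsilon$ & at most $2$ & $\Theta(\log(1/\varepsilon))$\\
\hline
\end{tabular}
\end{table}

\section{Applications}

We first return to the questions of \cite{YZT}. An error in any one of the three operators is enough for the lower bound.

\begin{corollary}\label{cor-split}
Let $H$ be infinite-dimensional and $\theta\in(0,1)$. Consider an algorithm for Problem 1 that starts from the origin, keeps a fixed number of vectors between evaluations, and updates them by linear combinations with coefficients as in Definition \ref{def-method}. Suppose that one of the following holds:

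\emph{(i)} $B$ is evaluated with relative error $\theta$;

\emph{(ii)} $C$ is evaluated with relative error $\theta$;

\emph{(iii)} $A$ is accessed through $J_{\lambda A}$ with a fixed $\lambda$, and the error at $x$ may be as large as $\theta\|x-J_{\lambda A}x\|$.

\noindent Then there are an instance with a unique solution, in which the other two operators vanish, and admissible errors, such that the solution is not a weak cluster point of the iterates.
\end{corollary}

\begin{proof}
Given a $1$-cocoercive operator $F$, take $B=LF$ in (i) and $C=F/\beta$ in (ii). In (iii), the map $I-F$ is firmly nonexpansive, so it equals $J_{\lambda A}$ for a maximally monotone $A$ with the same zeros as $F$ \cite{BC}. An approximate resolvent at $x$ is then $x-\tg$, with $\tg$ as in (\ref{relerr}). Evaluations of the vanishing operators are linear operations on the stored vectors. In each case the algorithm becomes an $m$-vector method for $F$, and Theorem \ref{thm-main} applies.
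\end{proof}

In particular, algorithm (\ref{orfb}) tolerates no fixed relative error on the whole class of Problem 1. The same is true after adding any fixed number of inertial, relaxation or anchoring terms with arbitrary parameter sequences.

The composite primal-dual inclusions of \cite{CP,YZT} are instances of Problem 1 in a product space, so Theorem \ref{thm-upper} applies to them. A primal-dual method, however, may treat the two variables differently, and it is then outside Definition \ref{def-method}. We show that, for prescribed coefficients, this freedom does not help even in the simplest case.

\textbf{Problem 2.} Let $H$ and $G$ be real Hilbert spaces, let $T:H\to G$ be linear with $\|T\|\le1$, and let $b=Tx^*$. The task is to solve $Tx=b$ using evaluations of $x\mapsto Tx-b$ and $v\mapsto T^*v$.

A \emph{primal-dual method with $m$ vectors} keeps $m$ vectors in total, some in $H$ and the others in $G$, all initially zero. At an even step $k\ge0$, it forms a linear combination $y_k$ of its vectors in $H$ and asks for $g_k=Ty_k-b$. At an odd step, it forms a linear combination $y_k$ of its vectors in $G$ and asks for $g_k=T^*y_k$. It receives $\tg_k$ with $\|\tg_k-g_k\|\le\theta\|g_k\|$. It then replaces each stored vector by a linear combination of the available vectors of the same space. All coefficients are prescribed, and they may vary with $k$.

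\begin{theorem}\label{thm-pd}
Let $\theta\in(0,1)$.

\emph{(i)} For every primal-dual method with $m\ge1$ vectors and every $N\ge1$, there are a finite-dimensional instance of Problem 2 with $\|x^*\|=1$ and admissible errors such that $\|Ty_k-b\|\ge\Lambda(\theta)^{-m}$ for all even $k<N$.

\emph{(ii)} For every $\varepsilon\in(0,\frac12]$, there is a primal-dual method with $O(\log(1/\varepsilon))$ vectors that reaches $\|Ty_k-b\|\le\varepsilon\|x^*\|$ at some even $k\le\varepsilon^{-O(1)}$, for all instances and all admissible errors. The implied constants depend only on $\theta$.
\end{theorem}

\begin{proof}
(i) As in (\ref{W}), we have $y_k=-\sum_{j<k}W_{kj}\tg_j$, where $W$ has cut rank at most $m$. Here $W_{kj}=0$ when $k-j$ is even. If $k$ is odd and row $k$ vanishes, then $\tg_k=0$, and we delete the index $k$. Every remaining odd row has a nonzero entry in an even column.

Apply Lemma \ref{lem-alt} to the remaining indices below $N$. Take $\Omega=[-1,1]$ and $\nu=\Lambda^{-m}$, and let $\chi$ be the indicator of the even indices. Suppose that (b) holds. Since $W_{kj}=0$ for $k\in P$ and $j\notin P$, the set $P$ contains an even index, so $p\ne0$. By Lemma \ref{lem-basic}(iii), the matrix $\mathrm{i}K$ satisfies (\ref{resolvent}). Theorem \ref{thm-matrix} gives $\|K\|<\Gamma^m$. At $z=1$, statement (b) now yields $\theta\le\nu\|I+K\|\le2(\Gamma/\Lambda)^m<\theta$, a contradiction.

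So (a) holds, say with $n$ triples. Regard $H=G=\C^n$ as a real Hilbert space. Take the self-adjoint operator $T=\operatorname{diag}(z^l)$, the point $x^*=(\xi^l)_l$ and the errors $(e_k^l)_l$. The inequality for $k=0$ shows that $x^*\ne0$, and we scale so that $\|x^*\|=1$. By (\ref{scalar}), $g_k=(g_k^l)_l$. Statement (a) says that the errors are admissible and that $\|g_k\|>\nu/\theta$ for even $k$.

(ii) On $H\times G$, the operator $F(x,v)=(T^*v,b-Tx)$ is monotone and $1$-Lipschitz, and $(x^*,0)$ is a zero. Relative errors of size $\theta$ in its two components imply (\ref{relerr}). Use the method that bounds $m_2$ in Corollary \ref{cor-order}, with $\kappa=1/\varepsilon$, and evaluate the two components one after the other. This takes at most $2(2d+3)+1$ vectors. By Theorem \ref{thm-upper}(i), the required point appears among the first $4^d$ iterates.
\end{proof}

\section{Conclusions and future works}

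For methods built from linear combinations with prescribed or continuously adapted coefficients, a fixed relative error changes the memory needed for monotone problems in infinite-dimensional spaces. It grows from a constant to the logarithm of the condition number, or of the inverse accuracy. Less memory cannot be compensated by more iterations, and logarithmic memory suffices for the three-operator inclusion (\ref{problem}) at every error level below one. Three questions remain.

(i) Discontinuous rules. Continuity of the coefficients is used only in the fixed point argument of Theorem \ref{thm-main}. We expect the bound to hold for backtracking and adaptive restarts as well, but we have not proved this.

(ii) Dependence on $\theta$. The coefficient of $\log\kappa$ lies between constant multiples of $\theta/\log(2/\theta)$ and $1/(1-\theta)$. Its true order as $\theta\to0$ or $\theta\to1$ is open.

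(iii) Reproducible errors. Our errors form an arbitrary admissible sequence, so two queries at the same point may receive different answers. If they must receive the same answer, a method could try to recompute vectors instead of storing them. We do not know whether this saves more than a constant factor.

\end{document}
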